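# On the Near-Optimality of the Lagged Diffusivity Fixed Point Method among Generalized Weiszfeld Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Mulet identified the lagged diffusivity iteration for smoothed, discrete Total Variation denoising as a generalized Weiszfeld method, that is, one which minimizes at each step a tangent quadratic lying above the functional. We ask how much faster another method of this class can be, measuring speed by the gap between 1 and the local convergence factor. For one-dimensional signals the gain is always less than 2. For images it is at most $3+\frac12\ln T$, where $T$ is the smoothed Total Variation of the solution divided by that of a single flat pixel. Neither the constant 2 nor the constant $\frac12$ can be lowered. With unrestricted data and parameters, the gain on $N$ pixels is $O(\ln N)$ for the anisotropic discretization, but reaches order $N$ for the isotropic one on strips.

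## 1. Introduction

A standard solver for the Total Variation (TV) denoising problem of Rudin, Osher and Fatemi [11] is the *lagged diffusivity fixed point* iteration (FP) of Vogel and Oman [12]. Chan and Mulet [5] placed it in a class of methods due to Voss and Eckhardt [13] and descended from Weiszfeld's algorithm [14]. A method of this class is specified by a matrix $C(u)$ which defines a quadratic majorant of the functional $F$ at $u$. All such methods converge globally, and their local convergence factor is
$$\Lambda=1-\lambda_{\min}\big(C(u^*)^{-1}F''(u^*)\big),$$
where $u^*$ is the solution.

Since $\Lambda$ is often close to 1 for FP, it is natural to ask whether some other $C$ would do much better. There is room for this. FP majorizes each term of $F$ separately, whereas only the sum has to be majorized, and $C$ may be any dense matrix.

The optimality results that we know concern restricted families of competitors. De Leeuw and Lange [6] showed that, for even functions of one variable of the type considered here, the FP majorant is the lowest one. Anceschi et al. [2, Corollary 2] deduce optimality among *separable* quadratic bounds for the logistic likelihood. Kümmerle, Masak and Stöger [7] find the best weight among power means for the nuclear norm. The multiplicative and additive half-quadratic methods are compared in [1], [9], and sharp majorization is extended to several variables in [4]. We know of no earlier comparison of FP with the whole class.

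Call the *gain* the largest factor by which a generalized Weiszfeld method can enlarge the gap $1-\Lambda$ of FP. Our results are the following.

1. The best possible gap is given by an explicit norm and is attained by a damped Newton method. The corresponding lower bound on the number of steps persists, from suitable starting points near $u^*$, when the majorants are chosen with memory or foresight.
2. For the general functional of [5], every majorant at every point is bounded below by the FP matrix divided by a logarithmic factor. For TV this factor is at most $3+\frac12\ln T$.
3. For signals the gain is less than 2, whatever the data, the parameters and the length. The constant is sharp.
4. For images the logarithm is attained, together with its constant $\frac12$. Uniformly in the data and parameters, the gain is $O(\ln N)$ for anisotropic TV. For isotropic TV it can be of order $N$ on strips three pixels wide.

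Section 2 fixes the notation, and section 3 determines the fastest method. The logarithmic bound is proved in section 4. Signals are treated in section 5 and images in section 6. Section 7 evaluates the bounds in two numerical cases.

## 2. Total Variation denoising and generalized Weiszfeld methods

We write $\|\cdot\|$ or $|\cdot|$ for the Euclidean norm, $|y|_\beta=\sqrt{|y|^2+\beta}$, $x_+=\max(x,0)$ and $C[v]=v^TCv$. As in [5], we minimize
$$F(u)=\alpha\sum_{i=1}^m\phi(|A_i^Tu|_\beta)+\frac12\|u-z\|^2,\qquad u\in\mathbb R^N,\tag{2.1}$$
where $\alpha,\beta>0$ and the $A_i$ are matrices with $N$ rows. The following is assumed throughout.

**Hypothesis 2.1.** *The function $\phi$ is $C^2$ on $(0,\infty)$, and*

1. *$\phi'>0$ and $\phi''\ge0$;*
2. *$\phi(\sqrt x)$ is concave, that is, $\phi''(x)\le\phi'(x)/x$.*

TV corresponds to $\phi(x)=x$. For *signals*, $A_i^Tu=u_{i+1}-u_i$ for $1\le i<N$. For *images*, the isotropic discretization has one term for each pixel, built on
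$$\nabla_{ij}u=(u_{i+1,j}-u_{ij},\;u_{i,j+1}-u_{ij}),$$
where a difference that leaves the grid is set to zero. The anisotropic discretization has one term for each pair of neighboring pixels. The mesh width is absorbed in $\alpha$ and $\beta$.

Given a point $u$ and a direction $v$, put
$$y_i=A_i^Tu,\qquad h_i=A_i^Tv,\qquad w_i=|y_i|_\beta,\qquad d_i=\phi'(w_i)/w_i.$$
The FP matrix $L(u)$ and the Hessian $H(u)=F''(u)$ are given by
$$L[v]=\|v\|^2+\alpha\sum_id_i|h_i|^2,\qquad H[v]=L[v]-\alpha\sum_i\big(d_i-\phi''(w_i)\big)\frac{(y_i\cdot h_i)^2}{w_i^2}.\tag{2.2}$$
Thus $I\preceq H\preceq L$, and $F$ has a unique minimizer $u^*$. The remainder after linearization is
$$B(u;v)=F(u+v)-F(u)-v^TF'(u)=\tfrac12\|v\|^2+\alpha\sum_ib(y_i;h_i),$$
where $b(y_i;h)=\phi(|y_i+h|_\beta)-\phi(w_i)-d_i\,y_i\cdot h$. The two parts of Hypothesis 2.1 give, respectively, the two inequalities
$$0\le b(y_i;h)\le\tfrac12d_i|h|^2.\tag{2.3}$$

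A symmetric matrix $C$ is a *majorant at $u$* if $2B(u;v)\le C[v]$ for all $v$. This forces $C\succeq H(u)$. A *generalized Weiszfeld method* is an iteration
$$u_{k+1}=u_k-C(u_k)^{-1}F'(u_k)$$
in which $C(u)$ is a majorant at $u$ and depends continuously on $u$. By (2.3), $C=L$ is such a method, and it is FP [5, Lemma 4.3].

The iteration map has derivative $I-C(u^*)^{-1}H(u^*)$ at $u^*$. Its spectral radius is
$$\Lambda(C)=1-\frac1{\kappa(C)},\qquad\text{where}\quad\kappa(C)=\max_{v\ne0}\frac{C(u^*)[v]}{H(u^*)[v]}.$$
We set $\kappa_L=\kappa(L)$ and $\kappa_*=\inf_C\kappa(C)$, the infimum being over all generalized Weiszfeld methods. The *gain* is
$$G=\kappa_L/\kappa_*\ge1 .$$

The quantities $B$, $H$ and $L$ do not involve $z$, and every vector minimizes (2.1) for some $z$. In examples we may therefore prescribe $u^*$ instead of $z$.

## 3. The fastest generalized Weiszfeld method

Along a single line, the lowest majorant has the curvature described in [6]. We regard this curvature as a function of the direction:
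$$\mathcal N_u(v)^2=\sup_{t\ne0}\frac{2B(u;tv)}{t^2}.\tag{3.1}$$
When the base point is omitted from $\mathcal N$, $H$ or $L$, it is $u^*$.

**Lemma 3.1.**

1. *$\mathcal N_u$ is a norm, and $H(u)[v]\le\mathcal N_u(v)^2\le L(u)[v]$.*
2. *$C$ is a majorant at $u$ if and only if $\mathcal N_u(v)^2\le C[v]$ for all $v$.*
3. *$\mathcal N_u(v)$ is continuous in $(u,v)$.*

*Proof.* The inequalities in 1 follow from letting $t\to0$ and from (2.3). The function $\mathcal N_u$ is absolutely homogeneous, and its unit ball $\bigcap_t\{v:2B(u;tv)\le t^2\}$ is convex. Hence it is a norm. Statement 2 is immediate.

For 3, note that $d_i\le\phi'(\sqrt\beta)/\sqrt\beta$, so that $H(u)\preceq L(u)\preceq\ell I$ with $\ell$ independent of $u$. Fix $v$. For $|t|\le1$ the quotient in (3.1) equals $2\int_0^1(1-s)H(u+stv)[v]\,ds$, which is continuous in $u$ uniformly in $t$. For $|t|\ge1$ the same is true, because
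$$|B(u;tv)-B(u';tv)|\le2\ell\,|t|\,\|v\|\,\|u-u'\|.$$
Thus $\mathcal N_u(v)$ is continuous in $u$. It is also $\sqrt\ell$-Lipschitz in $v$, by 1. □

**Theorem 3.2.** *Let $\theta(u)=\max_{v\ne0}\mathcal N_u(v)^2/H(u)[v]$.*

1. *We have $\kappa_*=\theta(u^*)$, and this value is attained by the damped Newton method $C(u)=\theta(u)H(u)$.*
2. *There are starting points $u_0\ne u^*$, arbitrarily close to $u^*$, with the following property. If $u_{k+1}=u_k-C_k^{-1}F'(u_k)$, where each $C_k$ is an arbitrary majorant at $u_k$, then at least $\kappa_*/5$ steps are needed to divide $F-F(u^*)$ by 4.*

*Proof.* 1. By Lemma 3.1, every method has $\kappa(C)\ge\theta(u^*)$. By the same lemma, $\theta(u)H(u)$ is a majorant at $u$ and is continuous in $u$.

2. Let $v$ attain the maximum in $\theta(u^*)$, and take $u_0=u^*+\varepsilon v$. Put $\delta_k=F(u_k)-F(u^*)$ and $s_k=u_{k+1}-u_k$. Majorization gives
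$$\mathcal N_{u_k}(s_k)^2\le C_k[s_k]\le2(\delta_k-\delta_{k+1}).\tag{3.2}$$
In particular $\|u_k-u^*\|^2\le2\delta_k\le2\delta_0$. Therefore, as $\varepsilon\to0$,
$$\mathcal N_{u_k}=(1+o(1))\,\mathcal N,\qquad2\delta_k=(1+o(1))\,H[u_k-u^*],$$
uniformly in $k$ and in the choice of the majorants.

It follows that $\mathcal N(u_0-u^*)=(1+o(1))\sqrt{2\kappa_*\delta_0}$. If $\delta_k\le\delta_0/4$, then also $\mathcal N(u_k-u^*)\le(\frac12+o(1))\sqrt{2\kappa_*\delta_0}$. The triangle inequality, Cauchy–Schwarz and (3.2) now give
$$\big(\tfrac12-o(1)\big)\sqrt{2\kappa_*\delta_0}\le\sum_{j<k}\mathcal N(s_j)\le(1+o(1))\sqrt{2k\delta_0}.$$
Hence $k\ge(\frac14-o(1))\kappa_*$. □

We do not claim that $\theta(u)$ can be computed cheaply. It serves here as the benchmark for FP.

## 4. A logarithmic bound

We now bound $L(u)$ from above in terms of $\mathcal N_u$. The majorization property yields a weak-$L^2$ estimate for the relative increments of the terms of $F$. Passing from a weak-$L^2$ to an $L^2$ estimate costs a logarithm, as it does in the discrepancy inequality of Bollobás and Nikiforov [3].

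Put $\mu_i=\alpha w_i\phi'(w_i)$. For a nonempty set $J$ of indices let
$$\rho_J=\sum_{i\in J}\mu_i\Big/\min_{i\in J}\mu_i .$$

**Lemma 4.1.** *For all $u$, $v$ and $J$,*
$$\alpha\sum_{i\in J}d_i\frac{(y_i\cdot h_i)^2}{w_i^2}\le\min\Big\{2|J|,\;2+\tfrac12\ln\rho_J\Big\}\,\mathcal N_u(v)^2 .$$

*Proof.* Let $v\ne0$, $c=\mathcal N_u(v)^2$ and $x_i=|y_i\cdot h_i|/w_i^2$. The left side is $X=\sum_{i\in J}\mu_ix_i^2$.

Cauchy–Schwarz, applied to $(y_i+h,\sqrt\beta)$ and $(y_i,\sqrt\beta)$, gives $|y_i+h|_\beta\ge|w_i+y_i\cdot h/w_i|$. Since $\phi$ is convex,
$$b(y_i;h)\ge\phi'(w_i)\Big(|y_i+h|_\beta-w_i-\frac{y_i\cdot h}{w_i}\Big)\ge2w_i\phi'(w_i)\Big(-\frac{y_i\cdot h}{w_i^2}-1\Big)_+ .$$
We use this with $h=\pm th_i$ and obtain
$$2\sum_{i\in J}\mu_i(tx_i-1)_+\le B(u;tv)+B(u;-tv)\le ct^2\qquad(t>0).\tag{4.1}$$

Number $J$ as $1,\dots,p$ so that $x_1\ge\dots\ge x_p$. Let $x_{p+1}=0$, and put
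$$P_k=\sum_{i\le k}\mu_i,\qquad S_k=\sum_{i\le k}\mu_ix_i .$$
By (4.1), $tS_k-P_k\le ct^2/2$ for all $t\geq 0$. The choice $t=S_k/c$ gives $S_k\le\sqrt{2cP_k}$. Summing by parts twice and using Cauchy–Schwarz,
$$X=\sum_k(x_k-x_{k+1})S_k\le\sqrt{2c}\sum_kx_k\big(\sqrt{P_k}-\sqrt{P_{k-1}}\big)\le\Big(2cX\sum_k\tau_k\Big)^{1/2},$$
where $\tau_k=(\sqrt{P_k}-\sqrt{P_{k-1}})^2/\mu_k$. Now $\tau_1=1$, and for $k\ge2$
$$\tau_k=\frac{\sqrt{P_k}-\sqrt{P_{k-1}}}{\sqrt{P_k}+\sqrt{P_{k-1}}}=\tanh\Big(\frac14\ln\frac{P_k}{P_{k-1}}\Big).$$
Hence $\sum_k\tau_k\le\min\{p,\,1+\frac14\ln\rho_J\}$. Since $X\le2c\sum_k\tau_k$, the lemma follows. □

**Theorem 4.2.** *Let $K(u)=\min\{2m+1,\;3+\frac12\ln\rho_{\{1,\dots,m\}}\}$, and let $C$ be any majorant at $u$.*

1. *$L(u)\preceq K(u)\,C$. In particular, $G\le K(u^*)$.*
2. *The step from $u$ defined by $C$ decreases $F$ by at most $2K(u)$ times as much as the FP step from $u$.*
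3. *For $\phi(x)=x$,*
$$K(u)\le3+\tfrac12\ln T(u),\qquad\text{where}\quad T(u)=\frac1{\sqrt\beta}\sum_i|A_i^Tu|_\beta .$$
*Moreover, $T(u)\le T(z)$ whenever $F(u)\le F(z)$, and in particular for $u=u^*$.*

*Proof.* 1. By (2.2) and Lemmas 3.1 and 4.1,
$$L(u)[v]\le H(u)[v]+(K(u)-1)\,\mathcal N_u(v)^2\le K(u)\,C[v].$$

2. Let $r=F'(u)$. By convexity, the step defined by $C$ decreases $F$ by at most $r^TC^{-1}r$, and this is at most $K(u)\,r^TL(u)^{-1}r$ by 1. The FP step decreases $F$ by at least $\frac12r^TL(u)^{-1}r$.

3. Here $\mu_i=\alpha w_i\ge\alpha\sqrt\beta$. For the last claim, $\alpha\sqrt\beta\,T(u)\le F(u)\le F(z)=\alpha\sqrt\beta\,T(z)$. □

The number $T=T(u^*)$ is the one that appears in the abstract.

## 5. Signals

For signals the logarithm disappears from the gain. Let $N\ge2$, and let $D$ be the $(N-1)\times N$ matrix with $(Dv)_i=v_{i+1}-v_i$.

We first record the one-variable sharpness property of [6] in the form that we need. Whenever $A_i$ has a single column,
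$$\mathcal N_u(v)^2\ge\|v\|^2+\alpha d_ih_i^2 .\tag{5.1}$$
If $y_i=0$ or $h_i=0$, this follows from $\mathcal N_u(v)^2\ge H(u)[v]$. Otherwise take $t=-2y_i/h_i$ in (3.1), for which $b(y_i;th_i)=2d_iy_i^2=\frac12d_it^2h_i^2$.

The next lemma shows that, on a chain, such bounds for single terms can be added with a loss of only 2.

**Lemma 5.1.** *Let $Q=\sigma I+D^T\operatorname{diag}(q_j)D$, with $\sigma>0$ and all $q_j>0$. Suppose that $c_i\ge0$ and $c_i(Dv)_i^2\le Q[v]$ for all $i$ and $v$. Then $\sum_ic_i(Dv)_i^2\le2Q[v]$ for all $v$.*

*Proof.* We show that the positive definite matrix $R=DQ^{-1}D^T$ is diagonally dominant. Its $i$-th column is $Dx$, where $Qx=D^Te_i$ and $e_i$ is the $i$-th coordinate vector. Adding the equations of this system gives $\sum_kx_k=0$, and adding the first $j$ of them gives
$$q_j(Dx)_j=\sigma\sum_{k\le j}x_k=-\sigma\sum_{k>j}x_k\qquad(j\ne i).$$

By induction from the left, $x_1,\dots,x_i$ and the numbers $(Dx)_j$ with $j<i$ have the sign of $x_1$. By induction from the right, $x_{i+1},\dots,x_N$ and the numbers $-(Dx)_j$ with $j>i$ have the sign of $x_N$. Since $\sum_kx_k=0$ and $x_{i+1}-x_i=R_{ii}>0$, we must have $x_1<0<x_N$. Thus $R_{ji}<0$ for $j\ne i$, while $\sum_jR_{ji}=x_N-x_1>0$. This is diagonal dominance, and it implies $R\preceq2\operatorname{diag}(R_{ii})$.

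The hypothesis with $v=x$ reads $c_iR_{ii}^2\le R_{ii}$, so $c_iR_{ii}\le1$. With $W=\operatorname{diag}(\sqrt{c_i})$ we get $WRW\preceq2I$. Equivalently $\|WDQ^{-1/2}\|^2\le2$, which is the assertion. □

**Theorem 5.2.**

1. *For signals, $G<2$ for every $\phi$ satisfying Hypothesis 2.1 and all $N$, $\alpha$, $\beta$, $z$.*
2. *For $\phi(x)=x$, the supremum of $G$ over $N$, $\alpha$, $\beta$, $z$ equals 2.*

*Proof.* 1. Let $\kappa>\kappa_*$ and $Q=\kappa H-I$. By (2.2), $Q$ has the form required in Lemma 5.1, with $\sigma=\kappa-1>0$ and $q_j\ge\kappa\alpha d_j\beta/w_j^2>0$. By (5.1) and Theorem 3.2,
$$\alpha d_i(Dv)_i^2\le\mathcal N(v)^2-\|v\|^2\le Q[v].$$
The lemma gives $L\preceq I+2Q=2\kappa H-I$. Letting $\kappa\downarrow\kappa_*$, we obtain $L\preceq2\kappa_*H-I$, and so $\kappa_L<2\kappa_*$.

2. Take the ramp $u_i^*=i$, for which all $y_i=1$. For $h<0$ we have $2b(1;h)\le h^2$, by (2.3). For $h\ge0$ we have $2b(1;h)\le\beta h^2$, because the second derivative of $|\cdot|_\beta$ is at most $\beta$ on $[1,\infty)$. Moreover,
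$$\sum_i(v_i-v_{i+1})_+^2\le2\sum_i\big[(v_i)_+^2+(-v_{i+1})_+^2\big]\le2\|v\|^2,$$
and the same holds for $-v$. Hence $2B(u^*;v)\le(1+2\alpha+2\alpha\beta)\|v\|^2$. Since $H\succeq I$, Theorem 3.2 gives $\kappa_*\le1+2\alpha+2\alpha\beta$.

As $\beta\to0$, we have $H\to I$ and $L\to I+\alpha D^TD$, so that
$$\kappa_L\to1+2\alpha\big(1+\cos(\pi/N)\big).$$
Letting next $\alpha\to\infty$ and then $N\to\infty$ proves the claim. □

## 6. Images

In this section $\phi(x)=x$. The first two theorems concern the isotropic discretization used in [5].

The first shows that the logarithm of Theorem 4.2 is really lost by FP, including its constant. The example is an edge whose contrast varies linearly along it. When one side of the edge is raised, FP charges for a change of sign at every pixel of the edge. Only the pixels whose contrast is smaller than the displacement can actually change sign.

**Theorem 6.1.** *There are isotropic TV denoising problems on square grids with $N\to\infty$ pixels for which*
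$$G=\big(\tfrac12+o(1)\big)\ln T(u^*)=\big(\tfrac12+o(1)\big)\ln N .$$

*Proof.* Take the grid $\{-n,\dots,n\}^2$, so that $N=(2n+1)^2$, and let
$$\beta=1,\qquad\alpha=n^2\ln^3n,\qquad M=\lceil\ln^2n\rceil .$$
Let $U$ be the set of pixels with $j\ge1$, let $S=\{(i,0):|i|<M\}$, and let $V$ be the set of remaining pixels. Prescribe
$$u^*_{ij}=i\ \text{ on }U,\qquad u^*_{ij}=2\alpha\ \text{ on }S,\qquad u^*_{ij}=0\ \text{ on }V.$$
The slit $S$ removes the part of the edge where the contrast would be small. For large $n$ the terms of $F$ fall into three classes.

- The *slit terms* are those that involve a pixel of $S$. There are $4M-1$ of them, and they have $\alpha\le w\le3\alpha$.
- The *edge terms* are those at $(i,0)$ with $i\in E=\{-n\le i<-M\}\cup\{M\le i\le n\}$. They have $\nabla_{i0}u^*=(0,i)$.
- The *bulk terms* are all the others. Each involves only pixels of $U$ or only pixels of $V$, and has $1\le w\le\sqrt2$.

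Thus $N\le T(u^*)=O(n^2\ln^5n)$. By Theorem 4.2 it suffices to prove that $G\ge(1-o(1))\ln n$. Let $\chi$ be the indicator of $U$. Its gradient is $(0,1)$ at the pixels $(i,0)$ and zero elsewhere.

*Step 1: a lower bound for $\kappa_L$.* For $v=\chi-\frac12$, formula (2.2) gives
$$L[v]\ge\alpha\sum_{i\in E}(1+i^2)^{-1/2}=(2+o(1))\,\alpha\ln n,$$
$$H[v]\le\frac N4+\alpha\sum_{i\in E}|i|^{-3}+2M=(1+o(1))\frac N4 .$$
Therefore
$$\kappa_L\ge(8-o(1))\,\frac{\alpha\ln n}{N}.\tag{6.1}$$

*Step 2: the norm of $\chi$.* Let $g(x)=\sqrt{1+x^2}$ and $b_i(t)=g(i+t)-g(i)-tg'(i)\ge0$. Applying (2.3) to the slit terms, we get
$$\frac{2B(u^*;t\chi)}{t^2}\le N+2M+\frac{2\alpha}{t^2}\sum_{i\in E}b_i(t).$$
If $|t|\le M/2$, then $g''\le8|i|^{-3}$ between $i$ and $i+t$, so the last term is $O(\alpha/M^2)$.

If $|t|>M/2$, we extend the sum to all $i\in\mathbb Z$, which makes it even in $t$. The function $g'$ increases from $-1$ to $1$. Hence, for $s\ge0$,
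$$\sum_{i\in\mathbb Z}\big(g'(i+s)-g'(i)\big)\le\sum_{i\in\mathbb Z}\big(g'(i+\lceil s\rceil)-g'(i)\big)=2\lceil s\rceil\le2s+2 .$$
Integration gives $\sum_ib_i(t)\le t^2+2|t|$. As $N=o(\alpha)$, we conclude that
$$\mathcal N(\chi)^2\le(2+o(1))\,\alpha .\tag{6.2}$$

*Step 3: an upper bound for $\kappa_*$.* Let $H[v]=1$. All estimates below are uniform in $v$. Let $\mathcal E$ be the sum of $|\nabla_{ij}v|^2$ over the bulk terms. By (2.2), each of these terms contributes at least $\alpha|\nabla_{ij}v|^2/w^3$ to $H[v]$, so $\mathcal E\le3/\alpha$. Let $a_U$ and $a_V$ be the means of $v$ on $U$ and $V$. We claim that
$$|v-a_U|^2=O\Big(\frac{\ln n}{\alpha}\Big)\ \text{ on }U,\qquad|v-a_V|^2=O\Big(\frac{\ln n}{\alpha}\Big)\ \text{ on }V.\tag{6.3}$$

This is the usual resistance bound for a planar grid. On a $p\times q$ rectangle, the Laplacian has an orthonormal basis of products of cosines. Their entries are at most $2/\sqrt{pq}$ in modulus, and the eigenvalues satisfy $\lambda_{kl}\ge4(k^2/p^2+l^2/q^2)$ for $0\le k<p$, $0\le l<q$. By Cauchy–Schwarz, the squared deviation of a function from its mean is at most its Dirichlet sum times
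$$\frac4{pq}\sum_{(k,l)\ne(0,0)}\lambda_{kl}^{-1},$$
which is $O(\ln n)$ when $p$ and $q$ are of order $n$. We apply this to $U$ and to the rectangle $\{j\le-2\}$, all of whose differences occur in bulk terms. Every other pixel of $V$ is joined to the latter rectangle by at most two vertical differences that occur in bulk terms. This proves (6.3).

Put $a=a_U-a_V$. Both $U$ and $V$ have $(\frac12+o(1))N$ pixels, and $|U|a_U^2+|V|a_V^2\le\|v\|^2\le1$. Hence $a^2\le(4+o(1))/N$.

Let $r=v-a\chi$, so that $\|r\|=O(1)$. We estimate $L[r]$ class by class.

- The slit terms contribute at most $\sum|\nabla_{ij}r|^2\le8\|r\|^2$.
- The bulk terms contribute at most $\alpha\mathcal E\le3$.
- By (6.3), $|r-a_V|^2=O(\alpha^{-1}\ln n)$ on $U\cup V$. So the edge terms contribute $O(\ln n)\sum_{i\in E}|i|^{-1}=O(\ln^2n)$.

Thus $L[r]=O(\ln^2n)=o(\alpha/N)$. By Lemma 3.1 and (6.2),
$$\mathcal N(v)\le|a|\,\mathcal N(\chi)+L[r]^{1/2}\le\big((8+o(1))\,\alpha/N\big)^{1/2}.$$
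Hence $\kappa_*\le(8+o(1))\alpha/N$, and comparison with (6.1) finishes the proof. □

One might hope to replace $T$ by $N$ in Theorem 4.2, so as to have a logarithmic bound independent of $\beta$ and of the data. For the isotropic discretization this is impossible.

**Theorem 6.2.** *For isotropic TV on an $n\times n'$ grid, with $n\ge2$ and $n'\ge3$, the supremum of $G$ over $\alpha$, $\beta$, $z$ lies between $n/700$ and $2N+1$. For $n'=3$ it is therefore of order $N$.*

*Proof.* The upper bound is in Theorem 4.2. For the lower bound, prescribe
$$u^*_{i1}=4^i,\qquad u^*_{i2}=-2\cdot4^i,\qquad u^*_{ij}=0\quad(j\ge3).$$
Set $\beta=\alpha^{-2}$ and let $\alpha\to\infty$, the grid being fixed. Define $f$ by $f_{i1}=2^i$ and $f_{ij}=0$ for $j\ge2$. Its only nonzero gradients are
$$\nabla_{i1}f=\tfrac13\,2^{-i}\,\nabla_{i1}u^*,\qquad\text{with}\quad2^i\le|\nabla_{i1}f|\le\sqrt2\cdot2^i .$$
These are parallel to the gradients of $u^*$, so (2.2) gives
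$$H[f]=\|f\|^2+O(\alpha\beta)\to\|f\|^2\le\tfrac43\,4^n,\qquad\liminf L[f]/\alpha\ge n/3 .$$
Therefore
$$\liminf\kappa_L/\alpha\ge\tfrac14\,n\,4^{-n}.\tag{6.4}$$

We next estimate $2B(u^*;tf)/t^2$. If $2^i\ge2|t|/3$, the $i$-th gradient keeps its direction and at least half its length between $u^*$ and $u^*+tf$. Such a term contributes $O(\alpha\beta)$. For the other terms we use $b(y;h)\le2|h|$. The corresponding powers $2^i$ add up to less than $4|t|/3$, so these terms contribute at most $\frac{16}{3}\sqrt2\,\alpha<8\alpha$. Together with $\mathcal N^2\le L$, this gives
$$\limsup\frac{\mathcal N(f)^2}{\alpha}\le8,\qquad\limsup\frac{\mathcal N(u^*)^2}{\alpha}\le\sum_{i,j}|\nabla_{ij}u^*|\le15\cdot4^n,\qquad\frac{\mathcal N(\mathbf 1)^2}{\alpha}\to0 .\tag{6.5}$$

Choose $v_\alpha$ with $H[v_\alpha]=1$ and $\mathcal N(v_\alpha)^2=\kappa_*$. Pass to a sequence along which $\kappa_*/\alpha$ tends to its upper limit and $v_\alpha\to v$, where $\|v\|\le1$. Since $H[v_\alpha]$ stays bounded, (2.2) forces $\nabla_{ij}v=0$ for $j\ge3$, and forces $\nabla_{ij}v$ to be parallel to $\nabla_{ij}u^*$ for $j\le2$.

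Thus $v$ equals a constant $c_0$ on the rows $j\ge3$. For $i<n$, the gradient of $u^*$ is parallel to $(-3,1)$ on row 2 and to $(1,-1)$ on row 1. The first condition gives $v_{i+1,2}-c_0=4(v_{i2}-c_0)$. Hence $v-c_0\mathbf 1-c_1u^*$ is supported on row 1, for some $c_1$. The second condition says that the entries of this remainder double from each pixel to the next. We obtain
$$v=c_0\mathbf 1+c_1u^*+c_2f,\qquad|c_0|\le1,\quad|c_1|\le4^{-n},\quad|c_2|\le3\cdot2^{-n},$$
where the bounds come from $|v_{nj}|\le1$ for $j=3,2,1$.

Finally, $L[v_\alpha-v]=o(\alpha)$. Indeed, the terms with $j\ge3$ contribute at most $H[v_\alpha]=1$, the other terms have $w\ge8$, and $v_\alpha\to v$. The triangle inequality and (6.5) give
$$\limsup\,(\kappa_*/\alpha)^{1/2}\le\big(\sqrt{15}+3\sqrt8\big)\,2^{-n}.$$
So $\limsup\kappa_*/\alpha\le153\cdot4^{-n}$, and (6.4) yields $\liminf G\ge n/612$. □

This example relies on the coupling of two differences in one term. Without that coupling, a slow mode can be split according to the size of its increments, in the spirit of Maz'ya's truncation method [8].

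**Theorem 6.3.**

1. *Suppose that $N\ge2$ and that each $A_i^Tv$ is a single difference $v_p-v_q$, as for anisotropic TV on any graph. Then $G\le20+5\ln(mN^2)$ for all $\alpha$, $\beta$, $z$.*
2. *There are anisotropic TV problems on square grids with $N\to\infty$ for which $G\ge(\frac12-o(1))\ln N$.*

*Proof.* 1. Fix $v$. The numbers $0,v_1,\dots,v_N$ cut their convex hull into at most $N$ intervals. For $k\in\mathbb Z$, let $I_k$ be the union of those whose length lies in $(N^{k-1},N^k]$. Define the vector $v^k$ by $v^k_p=\int_0^{v_p}\mathbf 1_{I_k}$.

Let $\xi$ be an entry or a difference of $v$, and let $\xi_k$ be the same entry or difference of $v^k$. Then $\xi=\sum_k\xi_k$, all terms have the same sign, and a nonzero $|\xi_k|$ lies in $(N^{k-1},N^{k+1}]$. If $l$ is the largest index with $\xi_l\ne0$, the terms with $k\le l-2$ add up in modulus to at most $N\cdot N^{l-2}<|\xi_l|$. Hence
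$$\sum_k\xi_k^2\le\xi^2\le\big(2|\xi_l|+|\xi_{l-1}|\big)^2\le5\sum_k\xi_k^2 .$$
Both $H$ and $L$ are nonnegative combinations of such squares. Therefore
$$\sum_kH[v^k]\le H[v],\qquad L[v]\le5\sum_kL[v^k].\tag{6.6}$$

Fix $k$ with $v^k\ne0$, and put $h_i=A_i^Tv^k$, $c=\mathcal N(v^k)^2$ and $q_i=\alpha h_i^2/w_i$. By (5.1), $q_i\le c$. Let $J=\{i:q_i>c/m\}$. The terms outside $J$ contribute at most $c$ to $L[v^k]$.

On $J$, the numbers $w_i=\alpha h_i^2/q_i$ vary by a factor of at most $mN^4$. So $\rho_J\le m^2N^4$ if $J$ is nonempty. By (2.2) and Lemma 4.1,
$$L[v^k]\le H[v^k]+c+\big(2+\ln(mN^2)\big)c\le\big(4+\ln(mN^2)\big)\,\kappa_*H[v^k].$$
Summing over $k$ and using (6.6) proves the bound.

2. Take $u^*$, $\alpha$ and $\beta$ as in Theorem 6.1. The slit terms are now the $O(M)$ differences that involve a pixel of $S$ and a pixel outside it. The edge terms are the vertical differences between $U$ and $V$, with $E=\{M\le|i|\le n\}$. The bulk terms are the differences within $U$ or within $V$. These three classes have the properties used in Steps 1–3.

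There remain the differences within $S$. They vanish on $\chi$, so Steps 1 and 2 are unaffected. Since $u^*$ is constant on $S$ and $r=v$ there, they contribute equally to $L[r]$ and $H[v]$, hence at most 1 in Step 3. The same conclusion follows. □

## 7. Numerical consequences

We report no new experiments, but the bounds are small enough to be evaluated on ordinary problems.

- For a signal of size 64 and small $\beta$, Table 7.1 of [5] reports $\Lambda\approx0.9511$ for FP. By Theorem 5.2, on any signal with this value every generalized Weiszfeld method has $\Lambda>0.902$.
- Consider isotropic TV on a $512\times512$ image for which the mean of $|\nabla_{ij}z|_\beta$ is at most $10^4\sqrt\beta$. Theorem 4.2 gives $G<14$, for every $\alpha$.

For signals, even the factor 2 is almost entirely available from over-relaxation, which goes back to Ostresh [10] for Weiszfeld's algorithm. Multiplying the FP step by $2\kappa_L/(\kappa_L+1)$ gives a local factor of at most $1-2/(\kappa_L+1)$. By Theorem 5.2, no generalized Weiszfeld method enlarges this gap by more than the factor $1+1/\kappa_L$.

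The examples of section 6 are worst cases built for the purpose. We have not determined the gain for typical noisy images.

## References

[1] M. Allain, J. Idier, and Y. Goussard. On global and local convergence of half-quadratic algorithms. *IEEE Trans. Image Process.*, 15:1130–1142, 2006.

[2] N. Anceschi, C. Castiglione, T. Rigon, G. Zanella, and D. Durante. Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309.

[3] B. Bollobás and V. Nikiforov. Hermitian matrices and graphs: singular values and discrepancy. *Discrete Math.*, 285:17–32, 2004.

[4] R. P. Browne and P. D. McNicholas. Multivariate sharp quadratic bounds via Σ-strong convexity and the Fenchel connection. *Electron. J. Stat.*, 9:1913–1938, 2015.

[5] T. F. Chan and P. Mulet. On the convergence of the lagged diffusivity fixed point method in total variation image restoration. CAM Report 97-46, UCLA, 1997.

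[6] J. de Leeuw and K. Lange. Sharp quadratic majorization in one dimension. *Comput. Statist. Data Anal.*, 53:2471–2484, 2009.

[7] C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

[8] V. G. Maz'ya. *Sobolev Spaces.* Springer, 1985.

[9] M. Nikolova and M. K. Ng. Analysis of half-quadratic minimization methods for signal and image recovery. *SIAM J. Sci. Comput.*, 27:937–966, 2005.

[10] L. M. Ostresh. On the convergence of a class of iterative methods for solving the Weber location problem. *Oper. Res.*, 26:597–609, 1978.

[11] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[12] C. R. Vogel and M. E. Oman. Iterative methods for total variation denoising. *SIAM J. Sci. Comput.*, 17:227–238, 1996.

[13] H. Voss and U. Eckhardt. Linear convergence of generalized Weiszfeld's method. *Computing*, 25:243–251, 1980.

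[14] E. Weiszfeld. Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tôhoku Math. J.*, 43:355–386, 1937.
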